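# The Minimax Regret of Non-stochastic Latent Ranked Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of the latent ranked bandit. In each round one of $K$ users arrives, the learner shows an ordered list of $d$ out of $L$ items, and it observes their ratings. The preference matrix is a hott-topics matrix of rank $d$. Its item factor is fixed and unknown, and its user factor changes arbitrarily. For every fixed $d\ge2$, we give an algorithm with $n$-step regret $\tilde O(\sqrt{Kn}+L^{2/3}n^{1/3})$, with no assumption on gaps, conditioning or arrivals. We prove a matching lower bound whenever the position weights are positive and not all equal. The number of items thus enters the coefficient of $\sqrt n$ at most logarithmically, which is impossible at rank one. If the item factor may also change, the regret can be $\Omega(\sqrt{L^dn})$.

## 1 Introduction

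We study how to learn a short, diverse list of recommendations when tastes change without any statistical law. Suppose that every item in a catalog is a mixture of $d$ pure items, one for each topic. Every user then has a pure item as a favorite. A recommender with $d$ slots should find these items and order them well for each user.

This problem was posed in *Non-stochastic Low Rank Bandit* [Anonymous], under the name latent ranked bandit. That paper proves a bound for a rank-one problem. For rank $d$, its conclusion announces regret $O(d\sqrt{Ln}/\Delta+K\log n+Kd\log d)$, where $\Delta$ is a gap, and describes this as the correct order. Without a gap, the standard methods are much weaker. Running Exp3 over lists for each user gives $\tilde O(\sqrt{KL^dn})$ [Auer *et al.*, 2002]. Ranked bandits compete only with a $1-1/e$ fraction of the optimum [Radlinski *et al.*, 2008].

The difficulty is that there are exactly as many slots as dimensions. The $d$ ratings seen in a round need not satisfy any linear relation, and two lists shown in different rounds face different preferences.

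Our solution rests on two observations. First, if the preferences span all $d$ dimensions often enough, determinants of observed ratings reveal the angles between items with small *relative* error. This is enough to cut the catalog to $O(\log n)$ items, however small the gaps are. Second, if the preferences mostly stay in a proper subspace, we can reconstruct the ratings of all items on that subspace. We then either know the pure items or can free a slot for exploring the rare remaining rounds.

We make three contributions. First, we prove the gap-free bound $\tilde O(\sqrt{Kn}+L^{2/3}n^{1/3})$. Its second term is smaller than $\sqrt{Ln}$ by a factor $(n/L)^{1/6}$. Second, we show that both terms are necessary. Finally, we show that the fixed item factor is essential: knowing only that $d$ items contain every favorite does not improve on Exp3 over lists.

Sections 2 and 3 give the background and the problem. Section 4 describes the algorithm and Section 5 analyzes it. Section 6 proves the lower bounds, Section 7 discusses related work, and Section 8 concludes.

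## 2 Background

Let $[n]=\{1,\dots,n\}$. The *hull* of a set of vectors is the convex hull of the set together with $0$. We write $\mathrm{absconv}(Y)$ for the hull of $Y\cup-Y$. A non-negative matrix $UV^{\mathsf T}$, with $V\in\mathbb R^{L\times d}$, is a *hott-topics matrix* if all rows of $V$ lie in the hull of $d$ of them. The corresponding items $J_*$ are the *hott items*.

Every finite subset of $\mathbb R^d$ has a *spanner*. This is a set of at most $d$ members that generates every member with coefficients in $[-1,1]$. A basis of maximum volume is one [Awerbuch and Kleinberg, 2008].

The rank $d\ge2$ is fixed, $K,L\le n$, and $n$ is large. The letters $C$ and $c$ denote large and small constants, which may differ between occurrences. They and the constants in $O(\cdot)$ depend only on $d$. The notation $\tilde O(\cdot)$ also hides a factor $\log^Cn$. "With high probability" means with failure probability at most $n^{-C}$, given the past. We use polynomially many such events, so their failures add $O(1)$ to the regret.

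## 3 Setting

Before play, an adversary fixes users $i_1,\dots,i_n\in[K]$ and hott-topics matrices $M_t=U_tV^{\mathsf T}\in[0,1]^{K\times L}$. Write $x_t(j)=M_t(i_t,j)$. In round $t$ the learner sees $i_t$, shows a list $J_t$ of $d$ items, and observes $x_t(j)$ for each $j$ in the list. A list $J$ earns
$$r_t(J)=\max_{k\in[d]}\mu(k)\,x_t(J(k)),$$
where $1\ge\mu(1)\ge\dots\ge\mu(d)\ge0$ are known weights. The regret is
$$R(n)=\sum_{i\in[K]}\max_\pi\sum_{t:\,i_t=i}r_t(\pi(J_*))-\mathbb E\sum_{t=1}^nr_t(J_t),$$
where $\pi$ ranges over permutations.

In [Anonymous] the users are random, and each comparator permutation is chosen over all $n$ rounds. Conditioning on the users shows that our regret is at least as large. Our lower bounds use uniformly random users and hold under both definitions.

For the analysis, number the hott items $1,\dots,d$ and let $u_t=(x_t(1),\dots,x_t(d))\in[0,1]^d$. Then
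$$x_t(j)=\langle u_t,v_j\rangle,\qquad v_j\ge0,\qquad\|v_j\|_1\le1,$$
and $v_1,\dots,v_d$ are the standard basis vectors.

## 4 Algorithm

Set
$$\lambda=(L/n)^{1/3},\qquad m=\lambda n,\qquad B=\lambda^2n=L^{2/3}n^{1/3},\qquad Z=C\log n.$$
We use $L$ only as an upper bound on the number of items. We may therefore assume $L\ge n^{1/4}$, since $B=\sqrt n$ at that value. We may also assume $\lambda\le\log^{-C}n$, since otherwise $n=\tilde O(B)$.

The algorithm has three parts: a scheduler, a measuring procedure called a scan, and a main routine.

### 4.1 The Scheduler

A *track* is a distribution on $d$-tuples of items. A *probe* is a track used for measurement, and it comes with a *rate*. A *candidate* is a track that consists of one tuple.

In each round the scheduler selects each live probe with probability equal to its rate. The live candidates share the remaining probability equally. Let $p_T$ be the probability of track $T$. The scheduler draws a tuple from the selected track.

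An *epoch* is a maximal interval in which the set of live tracks is constant. The tuple is ordered by an anytime Hedge algorithm over permutations, with one copy for each epoch, track and user. If the tuple repeats an item, the lower copies are replaced by unused items, whose ratings are ignored. This cannot reduce the reward.

Let $\hat O_T$ be the reward that the tuples drawn from $T$ so far in this epoch would have earned with the best permutation for each user. Put $E=C\sqrt{Kn\log n}$ and $\bar B=B\log^Cn$. The scheduler removes $T$ if some live track $T'$ satisfies
$$\frac{\hat O_T+E+\bar B}{p_T}<\frac{\hat O_{T'}-E}{p_{T'}}.\tag{1}$$
Removing a probe halts the procedure that owns it, and everything that this procedure started.

### 4.2 Scans

The procedure $\mathrm{Scan}(F,A,q,\rho,\epsilon)$ takes a set $F$ of pinned items, a set $A$ of items to examine, a number of slots $q\le d-|F|$, a probability $\rho$ and a precision $\epsilon$. We always have $n^{-C}\le\epsilon\le n^{-2}$. Put $\eta=\epsilon^{10d}$.

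Every tuple that the scan shows contains $F$ in fixed slots, and $q$ members of $A$. Unused slots among these $q$ are filled from $A$.

A *sample* for a tuple is a set of rounds in which the tuple is shown, with each round included independently with probability $\rho$. Different samples use disjoint rounds, except that the samples of one query (defined below) are independent and may share rounds. The current samples of a scan together form one probe. Its rate is at most $\rho$ times their number.

**Phases.** The scan starts with $P=\emptyset$. In a phase, let $Q=F\cup P$. It opens a sample for $Q\cup\{j\}$ for every $j\in A$, and one *base sample* for $Q$.

A *predictor* for $j$ is a vector $a_j\in[-1/\eta,1/\eta]^Q$ such that
$$|x_t(j)-\langle a_j,x_t(Q)\rangle|\le\epsilon$$
in all but at most $Z$ rounds of the sample for $j$. Members of $Q$ predict themselves. As soon as some $j$ has no predictor, one such $j$ is added to $P$ and a new phase begins. The scan ends when $|P|=q$.

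**Rows.** The scan keeps a set $Y\subset\mathbb R^{A\cup F}$, initially empty. After each round that does not end a phase, it does the following.

1. Choose predictors. For $t$ in the base sample, set $\hat x_t(j)=\langle a_j,x_t(Q)\rangle$.
2. Among the vectors $x_t(Q)$ of the base sample, set aside a spanner. Repeat on the remainder, $7dZ+1$ times in all.
3. While some round that was not set aside has $\hat x_t$ at $\ell_\infty$-distance more than $3d^3\epsilon$ from $2d\cdot\mathrm{absconv}(Y)$, add this $\hat x_t$ to $Y$.

A *stretch* is a maximal interval of the scan in which $Y$ is constant. The *profile* of item $j$ is $y_j=(y(j))_{y\in Y}$. Distances between profiles are in $\ell_\infty$ unless stated otherwise. A *cover* is a $d$-tuple such that every profile is within $C\epsilon$ of the hull of the tuple's profiles.

**Queries.** A scan may be given queries when it starts, and it answers them if it ends. Their samples last for the whole scan.

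Call $z$ *admissible* for a set $W$ of rounds if $z=\sum_{t\in W}\omega_tu_t$ with $\|\omega\|_1\le1$, and $|\langle z,v_f\rangle|\le\eta$ for all $f\in F$. The learner can compute $\langle z,v_j\rangle$ from $\omega$ for every item shown throughout $W$.

- A *volume query* of accuracy $\gamma$ names $J\in A^q$ and uses $C\gamma^{-2}\log^3n$ samples. On each sample it computes the maximum of $|\det(\langle z_a,v_{J(b)}\rangle)_{a,b}|$ over admissible $z_1,\dots,z_q$. The answer is the geometric mean of these maxima.
- A *ratio query*, available when $q\ge2$, names $j,p\in A$ and uses one sample. The answer is $\langle z,v_j\rangle/\langle z,v_p\rangle$ for an admissible $z$ that maximizes $|\langle z,v_p\rangle|$.

The procedure $\mathrm{Search}(F,A,q,\rho,\epsilon)$ runs successive scans with these inputs. If enough of them end, it returns a shortlist. Its queries are specified in the proof of Lemma 4.

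### 4.3 The Main Routine

Set $\epsilon_3=n^{-2}$, $\epsilon_2=\epsilon_3^{30d}$, $\theta=\epsilon_2^{9d}$ and $\epsilon_1=\theta^{d^3+2d+2}$. Restarting a step cancels everything that it started.

**Algorithm 1.**

1. Run $\mathrm{Search}(\emptyset,[L],d,1/m,\epsilon_1)$. At the start of each of its stretches, restart Step 2. If it returns, cancel Step 2 and make all $d$-tuples from its shortlist candidates.

2. From the profiles of Step 1, compute the $O(1)$ families of classes $(A_1,\dots,A_h)$ given by Lemma 5. Treat the families in parallel. If $h=d$, one member of each class forms a candidate. Otherwise go to Step 3.

3. For each $i\le h$, run $\mathrm{Search}(\emptyset,A_i,d-h+1,C/B,\epsilon_2)$, and fill the other $h-1$ slots with a fixed member of each other class. Let $f_i\in A_i$ have the profile of largest Euclidean norm in this search. Start Step 4, and restart it whenever one of these searches begins a stretch. If a search returns, cancel the others and Step 4. Its $h-1$ fixed items, together with any $d-h+1$ items of its shortlist, then form candidates.

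4. Let $F=\{f_1,\dots,f_h\}$ and $q=d-h$. If $q=1$, run Algorithm 2. Otherwise run $\mathrm{Search}(F,[L],q,1/B,\epsilon_3)$, with a cover as the candidate in each stretch. If it returns, $F$ together with any $q$ items of its shortlist forms a candidate.

Algorithm 2 fills the last slot. Given profiles, call $j\in A$ *$\delta$-extreme* if for every $j'\in A$ there are $b\in[0,2\delta]$ and $g$ in the hull of $\{y_f:f\in F\}$ such that
$$\|(1+b)y_{j'}-y_j-bg\|_\infty\le C\epsilon_3.$$

**Algorithm 2.** Set $A=[L]$. For $\delta=1,\frac12,\frac14,\dots$ do the following.

1. If $\delta<1$, keep in $A$ only the items that are $\delta$-extreme for the profiles of Step 1 of Algorithm 1.
2. If $\delta\le\lambda\log^Cn$, make $F$ together with one item of $A$ the candidate, and stop.
3. Run $\mathrm{Scan}(F,A,1,\delta/B,\epsilon_3)$ with a volume query of accuracy $\delta/20$ for each $j\in A$. If $\delta=1$, the candidate in each stretch is a cover. Otherwise it is $F$ together with an item that is $\delta$-extreme for this scan's profiles.
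4. When the scan ends, keep in $A$ the items whose answer is at least $1-\delta/4$ times the largest answer.

A procedure is halted if it cannot make a required choice, or if it exceeds the bounds on stretches, scans, samples or outputs in Lemmas 2 and 4.

### 4.4 Practical Considerations

Every step is a linear program or an enumeration of polynomial size. The algorithm therefore uses polynomially many real-arithmetic operations for fixed $d$. Its constants and logarithmic factors grow quickly with $d$. Its purpose is to establish the rate, and we report no experiments.

## 5 Analysis

**Theorem 1.** *For every fixed $d\ge2$ and all weights $\mu$, Algorithm 1 has*
$$R(n)=\tilde O\big(\sqrt{Kn}+L^{2/3}n^{1/3}\big).$$

When the weights are equal, the order of a list is irrelevant. All users can then be merged, and the bound holds with $K=1$.

We first reduce the theorem to finding good candidates. We then analyze scans, searches and classes.

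### 5.1 From Defect to Regret

Let $H_T$ be the hull of the $d$ vectors $\mathbb E_{J\sim T}\,v_{J(k)}$, $k\in[d]$. The *defect* of a track $T$ on an interval $I$ is
$$D_I(T)=\sum_{k=1}^d\ \min_{g\in H_T}\ \sum_{t\in I}|\langle u_t,v_k-g\rangle|.$$
It can only decrease when $I$ shrinks.

**Lemma 1.** *Suppose that at most $G$ tracks are ever created, and that the probe rates always sum to at most $1/2$. With high probability, the following hold in every epoch $I$.*

*(a) Test (1) removes no track with $p_TD_I(T)\le\bar B$.*

*(b) If a live candidate has defect at most $\bar B$, the regret in $I$ is $O(G^2(E+\bar B))$.*

*Proof.* Let
$$O_T=\sum_i\max_\pi\sum_{t\in I:\,i_t=i}\mathbb E_{J\sim T}\,r_t(\pi(J)),$$
and let $O_*$ be the same quantity for $J_*$.

A user's total reward is a convex function of the $d$ item vectors in the list. Hence a list of vectors from the hull of $d$ non-negative vectors is no better than some list made of those vectors and $0$. That list is no better than some permutation of the $d$ vectors, because zeros and lower copies can be replaced by unused vectors.

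Applied to the hott items, this gives $O_T\le O_*$. In the other direction, replace each hott item by its best approximation in $H_T$. This loses at most $D_I(T)$ over all users. The same observation and Jensen's inequality then give
$$O_*-D_I(T)\le O_T\le O_*.\tag{2}$$

Azuma's inequality, with a union bound over the $(d!)^K$ choices of permutations, gives $|\hat O_T-p_TO_T|\le E$ on every prefix of the epoch. So the right side of (1) is at most $O_*$. If $p_TD_I(T)\le\bar B$, the left side is at least $O_*$. This proves (a).

For (b), let $T'$ be the candidate, so that $p_{T'}\ge1/(2G)$. Omit the last round of the epoch. Test (1) then fails for every live $T$, and
$$\hat O_T\ge p_TO_*-2\bar B-(4G+1)E.$$
Hedge has regret $O(\sqrt N)$ after any $N$ rounds [Cesa-Bianchi and Lugosi, 2006], and its draws affect nothing else in the algorithm. So the rounds of $T$ earn at least $\hat O_T-O(\sqrt{Kn})$ in expectation. Summing over $T$ proves (b). □

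### 5.2 What a Scan Learns

There are $n^{O(1)}$ sets of the form $\{t\in I:|\langle u_t,w\rangle|>\epsilon\}$, where $I$ is an interval and $w\in\mathbb R^d$. By Chernoff's bounds, with high probability every sample $W$ and every such set $X$ within its lifetime satisfy
$$\tfrac12\rho|X|-Z/8\le|X\cap W|\le2\rho|X|+Z/8.\tag{3}$$

Call round $t$ of a stretch *explained* if, for all $\beta\in\mathbb R^{A\cup F}$,
$$\Big|\sum_j\beta_jx_t(j)\Big|\le2d\,\Big\|\sum_j\beta_jy_j\Big\|_\infty+4d^3\epsilon\|\beta\|_1.$$
In an explained round, every approximate linear relation among the profiles also holds among the ratings.

**Lemma 2.** *With high probability, a scan adds $O(\log n)$ vectors to $Y$, and the following hold in each stretch.*

*(a) There is a linear map $\Phi$ with $\|\Phi w\|_\infty\le d\|w\|_1$ for all $w$, and $\|y_j-\Phi v_j\|_\infty\le d^2\epsilon$ for all $j\in A\cup F$.*

*(b) All but $O(Z/\rho)$ rounds are explained.*

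*Proof.* Fix a time in a phase. The error of the predictor for $j$ in round $t$ is $\langle u_t,s_j\rangle$, where $s_j=v_j-\sum_{p\in Q}a_j(p)v_p$. By (3), its modulus exceeds $\epsilon$ in at most $3Z/\rho$ rounds of the phase, and so in at most $7Z$ rounds of the base sample.

Apply this to a spanner of $\{s_j\}$. All but $7dZ$ rounds of the base sample are then *accurate*, meaning that $|\hat x_t(j)-x_t(j)|\le d\epsilon$ for every $j$.

One of the $7dZ+1$ spanners that were set aside consists only of accurate rounds. If $t$ was not set aside, $\hat x_t$ is a combination of the reconstructions of those rounds, with coefficients in $[-1,1]$. So $\hat x_t$ is within $d^2\epsilon$ of $(\langle u,v_j\rangle)_j$ for some $u$ with $\|u\|_\infty\le d$. Taking these vectors $u$ as the rows of $\Phi$ proves (a).

Consider a basis of maximum volume among the rows of $\Phi$ and $\epsilon v_1,\dots,\epsilon v_d$. Suppose that a new $u$ has coordinates in $[-2,2]$ in this basis. Then $\hat x_t$ is within $(2d+1)d^2\epsilon\le3d^3\epsilon$ of $2d\cdot\mathrm{absconv}(Y)$, so it is not added. Hence each addition doubles the maximum volume, which lies between $\epsilon^d$ and $O(1)$. This bounds the number of additions.

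After a round with no addition, every accurate sampled round that was not set aside is explained. So until the last round of the stretch or phase, the base sample contains $O(Z)$ unexplained rounds. The set of unexplained rounds is determined at the start of the stretch, so Chernoff's bound gives (3) for its intersections with intervals too. A scan has at most $d$ phases, and (b) follows. □

By (a), $J_*$ is a cover whenever $A=[L]$.

Call the inputs of a scan *regular* if $A$ contains a set $S$ of at most $q$ hott items with the following property. For $j\in A$, let $w_j$ be the restriction of $v_j$ to the coordinates in $S$. Then $v_j$ is within $\epsilon^{8d}$ in $\ell_1$ of $w_j+(1-\|w_j\|_1)g_j$, for some $g_j$ in the hull of $\{v_f:f\in F\}$. We write $w_J$ for the matrix with rows $w_j$, $j\in J$.

**Lemma 3.** *With high probability, the following hold if a scan ends.*

*(a) Let $W$ be a query sample, or the set of the scan's rounds with at most $Z/(3\rho)$ removed. Then some $z_1,\dots,z_q$ admissible for $W$ satisfy $|\det(\langle z_a,v_p\rangle)_{a\le q,\,p\in P}|\ge\epsilon^d/2$.*

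*If the inputs are regular, then also:*

*(b) We have $|S|=q$ and $|\det w_P|=\Omega(\epsilon^d)$.*

*(c) There is $\bar\kappa>0$ such that every volume query $J$ has answer $\bar\kappa\big((1\pm\gamma)|\det w_J|\pm\epsilon^{6d}\big)$.*

*(d) If $\|w_p\|=\Omega(1)$ and $w_j=\xi w_p+O(\epsilon^{3d})$ with $\xi=O(1)$, the ratio query has answer $\xi+O(\epsilon^{2d})$.*

*Proof.* Suppose that $j$ ends a phase. By (3), every $a\in[-1/\eta,1/\eta]^Q$ errs by more than $\epsilon$ in more than $7Z/(16\rho)$ rounds of the phase. One of these rounds is in $W$, by (3) or by counting. The minimax theorem now gives $z=\sum_{t\in W}\omega_tu_t$ with $\|\omega\|_1\le1$ and
$$\langle z,v_j\rangle-\frac1\eta\sum_{p\in Q}|\langle z,v_p\rangle|>\epsilon.$$
Thus $\langle z,v_j\rangle>\epsilon$, and $|\langle z,v_p\rangle|\le\eta$ for $p\in Q$.

Take one such $z$ for each phase. The resulting matrix has entries bounded by $1$, diagonal entries above $\epsilon$, and entries bounded by $\eta$ on one side of the diagonal. Its determinant is at least $\epsilon^q-q!\,\eta$, which proves (a).

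For regular inputs, every admissible $z$ satisfies
$$\langle z,v_j\rangle=\langle z,w_j\rangle+O(\epsilon^{8d})\qquad(j\in A).\tag{4}$$
If $|S|<q$, the determinant in (a) would be $O(\epsilon^{8d})$. So $|S|=q$, and up to that error the determinant factors as $\det(z_a|_S)_a\cdot\det w_P$. This proves (b).

Let $\kappa(W)$ be the maximum of $|\det(z_a|_S)_a|$ over admissible vectors. Since $|\det w_P|\le1$, the same factorization gives $\epsilon^d/4\le\kappa(W)\le d!$ for every query sample.

By (4), a volume query computes $\kappa(W)\big(|\det w_J|+O(\epsilon^{7d})\big)$ on the sample $W$. For a fixed end time, the variables $\log\max\{\kappa(W),\epsilon^d/4\}$ have range $O(\log n)$. They are independent across the samples of one query, and they have the same law for all queries. Let $\log\bar\kappa$ be their mean. Hoeffding's inequality and a union bound over end times prove (c).

Finally, $\kappa(W)\ge\epsilon^d/4$ implies that some admissible $z$ has $|\langle z,w_p\rangle|=\Omega(\epsilon^d)$. Together with (4), this proves (d). □

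### 5.3 A Shortlist from Approximate Volumes

A volume query cannot separate a hott item from a near copy by their sizes. It does measure the small angle between them, because its error is relative. The next lemma exploits this.

**Lemma 4.** *For $q\ge2$, Search can be implemented with $\tilde O(1)$ scans, each with $\tilde O(L)$ samples, and with a shortlist of $O(\log n)$ items. If the inputs are regular then, with high probability, any shortlist that it returns contains for every $e\in S$ an item $j$ with $\|v_j-v_e\|_1\le2\epsilon$.*

*Proof.* Below, to *guess* means to try all possibilities. Queries have a small constant accuracy unless stated otherwise.

*Step 1: a basis.* Start from the set $J=P$ of the first scan. Query $J$ and all its single replacements. If a replacement at least doubles the answer, make it and repeat. By Lemma 3(b,c), this stops after $O(\log n)$ scans.

Write $w_j=\sum_k\alpha_k(j)w_{J(k)}$. Cramer's rule gives $|\alpha_k(j)|\le3$ for all $j\in A$. Since $S\subseteq A$, the map $w_j\mapsto\alpha(j)$ and its inverse have norm $O(1)$. In particular $|\det w_J|=\Omega(1)$.

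*Step 2: projective coordinates.* Fix $e\in S$. Guess an index $k$ with $|\alpha_k(e)|\ge1/q$. Let $X_0$ be the set of items whose estimated $|\alpha_k(j)|$ is at least $1/(2q)$. On $X_0$ define
$$\beta(j)=\big(\alpha_l(j)/\alpha_k(j)\big)_{l\ne k},\qquad\mathrm{dist}(j,j')=\|\beta(j)-\beta(j')\|_2.$$
The set $X_0$ contains $e$ and has diameter $O(1)$. Moreover,
$$|\beta_l(j)-\beta_l(j')|=\frac{|\alpha_k(j)\alpha_l(j')-\alpha_l(j)\alpha_k(j')|}{|\alpha_k(j)|\,|\alpha_k(j')|}.$$
Each factor on the right is the relative volume of a single or double replacement in $J$. So $O(1)$ queries estimate the left side with relative error $O(\gamma)$ and additive error $O(\epsilon^{6d})$.

We claim that $e$ is a sharp corner of $X_0$. Precisely, there are a unit vector $\nu$ and a constant $c_0>0$ such that
$$\mathrm{dist}(j,e)<c_0\ \Longrightarrow\ \langle\nu,\beta(j)-\beta(e)\rangle\ge c_0\,\mathrm{dist}(j,e).\tag{5}$$

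Suppose first that $\alpha_k(j)$ and $\alpha_k(e)$ have opposite signs. Then the $e$-th coordinates of $w_j/\alpha_k(j)$ and $w_e/\alpha_k(e)$ differ by at least $1/3$, so $\mathrm{dist}(j,e)=\Omega(1)$.

Otherwise let $s=\sum_{l\ne e}w_j(l)$. Since $\alpha(j)=w_j(e)\alpha(e)+O(s)$, we have $\mathrm{dist}(j,e)=O(s)$. On the other hand, $s/|\alpha_k(j)|\ge s/3$ is a linear function of $\beta(j)-\beta(e)$ of norm $O(1)$. This proves (5).

*Step 3: zooming.* Let $X\subseteq X_0$ have diameter at most $\delta$, where $\epsilon^{3d}\le\delta=O(1)$, and let $1/n\le\gamma\le c$. A *zoom* uses $O(|X|)$ queries of accuracy $\gamma$. It outputs $O(1)$ pairs, each made of a pivot item and a subset of $X$. For every $p\in X$, with $r=\mathrm{dist}(p,e)$, one pair has the following properties.

- Its pivot is within $O(r+\gamma\delta)$ of $e$.
- If $r\le\gamma\delta$, its subset contains $p$ and has diameter $O(\gamma\delta)$.

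To implement a zoom, fix any item of $X$. For each coordinate $l$, find the item that is estimated to be farthest from it in that coordinate. This item is within $O(\gamma\delta)$ of one end of the range of $\beta_l$ on $X$. Let $\hat\beta_l(j)$ be the estimated distance of $j$ from it in coordinate $l$. Up to a common translation and common sign changes of coordinates, $\hat\beta(j)$ equals $\beta(j)+O(\gamma\delta)$.

Divide $[0,2\delta]^{q-1}$ into cells of side $c\delta$. Guess the cell of $\hat\beta(p)$. Also guess, from a fixed net, a unit vector $\hat\nu$ within $c_0/2$ of the correspondingly reflected $\nu$. The pivot minimizes $\langle\hat\nu,\hat\beta(j)\rangle$ over the cell. The subset consists of the items of the cell that are within $C\gamma\delta$ of this minimum.

If $r\ge c_0/2$, there is nothing to prove. Otherwise (5) applies to the whole cell. Up to a common constant and an error $O(\gamma\delta)$, the score of $j$ then lies between $(c_0/2)\,\mathrm{dist}(j,e)$ and $\mathrm{dist}(j,e)$. Both properties follow.

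A *descent* on $X$ zooms recursively on all output subsets, with $\gamma=L^{-1/4}\le n^{-1/16}$. It replaces $\delta$ by $C\gamma\delta$ each time and stops when $\delta<\epsilon^{3d}$. It has depth $O(1)$, so it produces $O(1)$ pivots. Following the item of $X$ nearest to $e$ shows that one pivot is within $O(\mathrm{dist}(X,e)+\epsilon^{3d})$ of $e$. A descent uses $\tilde O(|X|\sqrt L)$ samples.

*Step 4: thinning.* We cannot afford a descent on $X_0$. Instead, draw $\lceil\sqrt L\rceil$ items uniformly from $X_0$, and let $r$ be the distance from $e$ to the nearest of them. With high probability, only $O(\sqrt L\log n)$ items of $X_0$ are at distance less than $r$ from $e$. A descent on the drawn items gives a pivot within $O(r+\epsilon^{3d})$ of $e$.

To handle the case $r>\epsilon^{3d}$, guess $r$ up to a factor of two, among $O(\log n)$ possibilities. The items at estimated distance at most $Cr$ from the pivot include $e$ and have diameter $O(r)$. One zoom, with a sufficiently small constant $\gamma$, gives a subset that contains $e$ and has diameter less than $r$. This subset has $O(\sqrt L\log n)$ items, and we discard any larger ones. Run a descent on it.

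We now have $O(\log n)$ pivots in total. One of them, $p$, is within $O(\epsilon^{3d})$ of $e$.

*Step 5: lengths.* The items at estimated distance at most $C\epsilon^{3d}$ from $p$ include $e$. They satisfy
$$w_j=\xi_jw_p+O(\epsilon^{3d}),\qquad\xi_j=\alpha_k(j)/\alpha_k(p)=\Theta(1).$$
Ask a ratio query for each, and put an item with the largest answer on the shortlist. By Lemma 3(d), this item has $\xi_j\ge\xi_e-O(\epsilon^{2d})$. So $w_j(e)\ge1-\epsilon$, and $\|v_j-v_e\|_1\le2\epsilon$.

The procedure tries all guesses and all pivots. It therefore succeeds for every $e\in S$ at once. □

### 5.4 Classes

Several hott items can have the same profile in Step 1. The vertices of the hull of the profiles then identify only faces of the simplex. The next lemma extracts these faces.

**Lemma 5.** *From the profiles of Step 1, one can compute $O(1)$ families of disjoint nonempty classes $A_1,\dots,A_h$, with $0\le h\le d$. At least one family has the following properties.*

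*(a) For $j\in A_i$, the vector $v_j$ has weight $1-O(\theta)$ on the hott items in $A_i$.*

*(b) Choose for each $i$ any average of the profiles in $A_i$. Then every profile is within $O(\theta)$ of the hull of these $h$ averages.*

*Proof.* Start with the set $X$ of items in a cover, and with $\delta=C\epsilon_1$. Write $\sigma=\delta\theta^{-d^2-2}$. While the profile of some $p\in X$ is within $\sigma$ of the hull of the others, remove $p$, replace $\delta$ by $2\sigma$, and update $\sigma$. Every profile stays within $\delta$ of the hull of the profiles of $X$. There are at most $d$ removals, so at the end $\delta=O(\theta^2)$.

For each remaining $p$, choose a functional $\phi_p$ of dual norm one that separates $y_p$ from the hull of the others by $\sigma$. Put $\Delta_p(j)=\phi_p(y_p-y_j)$. For each $\tau=\delta\theta^{-a}$ with $1\le a\le d^2+1$, output the classes
$$\{j:\Delta_p(j)\le\tau\},\qquad p\in X.$$

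For each $j$, fix hull coefficients $b_j$ such that $y_j$ is within $\delta$ of $\sum_pb_j(p)y_p$. Then
$$\Delta_p(j)\ge(1-b_j(p))\sigma-\delta.$$
Since $\tau\le\theta\sigma$, the members of the class of $p$ have $b_j(p)\ge1-2\theta$. So the classes are disjoint, and the profiles in the class of $p$ are within $O(\theta)$ of $y_p$. This gives (b).

There are at most $d^2$ numbers $\Delta_p(k)$ with $k$ hott. So for some $\tau$, none of them lies in $(\tau,\tau/\theta]$. By Lemma 2(a),
$$\Delta_p(j)=\sum_{k\le d}v_j(k)\Delta_p(k)+(1-\|v_j\|_1)\phi_p(y_p)+O(\epsilon_1).$$
Every $\Delta_p(k)$ is at least $-\delta$. It exceeds $\tau/\theta$ if $k$ is outside the class of $p$, and also $\phi_p(y_p)\ge\sigma\ge\tau/\theta$. Hence $\Delta_p(j)\le\tau$ implies (a). □

### 5.5 Proof of Theorem 1

By Lemmas 2 and 4, every step restarts $\tilde O(1)$ times, and $G=\tilde O(1)$ tracks are created.

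The probes of Step 1 have rate $\tilde O(L/m)=\tilde O(\lambda^2)$. Those of the other searches have rate $\tilde O(L/B)=\tilde O(\lambda)$. Those of Algorithm 2 have rate $\tilde O(\lambda/\delta)$. Our assumption on $\lambda$ and the stopping rule of Algorithm 2 make these rates sum to at most $1/2$.

In each stretch of Step 1, follow a family that satisfies Lemma 5. We show that along this branch:

- every probe has rate times defect $\tilde O(B)$ over its lifetime;
- there is always a candidate with defect $\tilde O(B)$ over its lifetime.

By Lemma 1(a), the scheduler never removes these tracks. Summing Lemma 1(b) over the $O(G)$ epochs then proves the theorem.

*Step 1.* Its probes have defect at most $dn$, and $\lambda^2n=B$. Its inputs are regular with $S=J_*$. So if it returns, Lemma 4 gives a candidate with defect $O(1)$. Until then, each stretch has $\tilde O(m)$ unexplained rounds.

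*Step 2.* By Lemma 5(a), every class contains a hott item. If $h=d$, each class contains exactly one, and the candidate has defect $O(1)$.

Otherwise, every later probe keeps a member of each class in a fixed slot. By Lemma 5(b) and the definition of explained rounds, its defect is $\tilde O(m)$. Since $\lambda m=B$, this settles all probes except those of Algorithm 2 with $\delta<1$.

*Step 3.* The class $A_i$ contains at most $d-h+1$ hott items. So the inputs are regular, by Lemma 5(a). If the search returns, Lemma 3(b) shows that $A_i$ contains exactly $d-h+1$ hott items. Every other class then contains exactly one. Lemmas 4 and 5(a) give a candidate with defect $O(1)$.

Until then, $f_i$ behaves like a hott item. In the profiles of this search, $y_{f_i}$ is within $O(\epsilon_2)$ of an average $\bar y=\sum_kb_ky_k$ over the hott items of $A_i$. By the choice of $f_i$,
$$\sum_kb_k\|y_k-\bar y\|_2^2=\sum_kb_k\|y_k\|_2^2-\|\bar y\|_2^2\le\|y_{f_i}\|_2^2-\|\bar y\|_2^2=O(\epsilon_2\log n).$$
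So there is a hott item $k_i\in A_i$ such that, in every explained round of the stretch,
$$|x_t(f_i)-x_t(k_i)|\le\epsilon_2^{1/3}=\epsilon_3^{10d}.\tag{6}$$
Take the constant in the probability $C/B$ large enough. By Lemma 2(b), during one run of Step 4, inequality (6) then holds for all $i$ in all but $ZB/3$ rounds.

*Step 4.* By Lemma 2(b), a cover has defect $\tilde O(B)$ on its stretch. We claim that if the first scan ends, then its inputs are regular.

Let $S$ consist of the $q$ hott items other than $k_1,\dots,k_h$. Apply Lemma 3(a) to the rounds that satisfy (6). This gives admissible $z_1,\dots,z_q$ with $z_a(k_i)=O(\epsilon_3^{10d})$ for all $a$ and $i$. Their restrictions to $S$ therefore have determinant $\Omega(\epsilon_3^d)$, and inner product $O(\epsilon_3^{10d})$ with each $v_{f_i}|_S$. Thus $v_{f_i}|_S=O(\epsilon_3^{9d})$.

By Lemma 5(a), the weight of $v_{f_i}$ on $0$ and on the items $k_{i'}$ with $i'\ne i$ is $O(\theta)$. Hence
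$$\|v_{f_i}-v_{k_i}\|_1=O(\epsilon_3^{9d}),\tag{7}$$
which implies regularity. If $q\ge2$ and the search returns, (7) and Lemma 4 give a candidate with defect $O(1)$.

*Algorithm 2.* Here $S=\{e\}$ and $w_j=v_j(e)$. We maintain the invariant that $e\in A$, and that $w_j\ge1-\delta$ for all $j\in A$.

By Lemma 3(c), line 4 keeps $e$, and keeps only items with $w_j\ge1-\delta/2$. For $\delta\le1/2$, the item $e$ is $\delta$-extreme for both sets of profiles: take $1+b=1/w_{j'}$, and use regularity and Lemma 2(a). So line 1 keeps $e$, and line 3 can choose a candidate.

Now let $j$ be any $\delta$-extreme item, and apply the definition with $j'=e$. We obtain $b\in[0,2\delta]$ and $g$ in the hull of $\{v_f:f\in F\}$ such that
$$s=(1+b)v_e-v_j-bg$$
satisfies $|\langle u_t,s\rangle|=O(\epsilon_3)$ in explained rounds. Also $\|s\|_1\le6\delta$, by the invariant.

The point $(v_j+bg)/(1+b)$ lies in the hull of the tuple $F\cup\{j\}$. With (7), this tuple therefore has defect
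$$O\big(1+\delta\cdot\#\{\text{unexplained rounds}\}\big).\tag{8}$$
The form of $s$ is preserved by averaging over $j$. So (8) also holds for a track whose last slot is a random $\delta$-extreme item.

We apply (8) three times.

- With the profiles of Step 1, the probes have defect $\tilde O(\delta m)$. Their rate is $\tilde O(\lambda/\delta)$, so the product is $\tilde O(B)$.
- With the profiles of the current scan, the candidate of line 3 has defect $\tilde O(\delta\cdot B/\delta)=\tilde O(B)$.
- With the profiles of Step 1, the candidate of line 2 has defect $\tilde O(\lambda m)=\tilde O(B)$.

This completes the proof. □

**Discussion 1.** The two terms have different sources. The term $\sqrt{Kn}$ pays for choosing among a few tuples and their permutations. The term $L^{2/3}n^{1/3}$ pays for topics that matter in about $m$ rounds. Searching for such a topic with one slot costs $\sqrt{Lm}$. Searching with two slots takes only $L$ informative rounds, but it displaces a common topic for $Ln/m$ rounds. These costs are equal at $m=L^{1/3}n^{2/3}$.

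## 6 Lower Bounds

In this section the users are uniformly random and the rounds are independent. Constants may depend on $d$ and $\mu$. The *gap* of a list is its loss in expected reward relative to the best permutation of $J_*$. The expected regret is at least the expected sum of the gaps. By averaging, a bound for a random instance also holds for some fixed instance.

**Theorem 2.** *Let $L\ge d\ge2$. For every algorithm:*

*(a) if $\mu(1)>\mu(d)$, some instance has $R(n)=\Omega(\sqrt{Kn})$;*

*(b) if $\mu(d)>0$ and $L\ge d+31$, some instance has $R(n)=\Omega(L^{2/3}n^{1/3})$.*

*Consequently, if $\mu(1)>\mu(d)>0$, the minimax regret is $\tilde\Theta(\sqrt{Kn}+L^{2/3}n^{1/3})$.*

*Proof.* (a) Set all non-hott vectors to zero, and give each user an independent random sign $s$. Let $u_t$ be $v_1$ with probability $(1+s\epsilon)/d$, let it be $v_d$ with probability $(1-s\epsilon)/d$, and let it be each other basis vector with probability $1/d$.

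The gaps of any list under the two signs sum to at least $2\epsilon(\mu(1)-\mu(d))/d$. Flipping one user's sign changes the law of the history by $O(\epsilon^2n/K)$ in KL divergence. With $\epsilon=c\sqrt{K/n}$, Pinsker's inequality gives an expected gap of $\Omega(\epsilon)$ in every round.

(b) Items $1,\dots,d-1$ are basis vectors. The other $N=L-d+1$ items are *rare*. In instance $j$, the rare item $j$ is the $d$-th basis vector, and the other rare items are $e^{-\delta}$ times that vector. Put $p=\lambda/(2d)$ and $\delta=\lambda/2$.

With probability $1-p$, the vector $u_t$ is uniform among the first $d-1$ basis vectors. Otherwise the round is *rare*, and $u_t$ is $e^{-\xi}$ times the $d$-th basis vector, where $\xi>0$ has density $\xi^2e^{-\xi}/2$. Since $\mathbb E\xi^{-1}=\mathbb E\xi^{-2}=1/2$,
$$\mathrm{KL}(\xi+\delta\,\|\,\xi)=\delta-2\,\mathbb E\log(1+\delta/\xi)\le\delta^2/2.$$

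Call a list *crowded* if it contains at least two rare items. Such a list omits a common topic and has gap $\Omega(1)$. In instance $j$, any other list without $j$ has gap $\Omega(p\delta)=\Omega(\lambda^2)$.

Stop the game once $T=\lceil N/(16\lambda)\rceil$ crowded lists have been shown. Let $T_j$ count the uncrowded lists that contain $j$. Let $\mathcal E_j$ be the event that $j$ appears in a crowded list in a rare round.

Let $P_0$ be the law of the history when every rare item is scaled by $e^{-\delta}$. Let $P_j'$ be the same, except that $j$ is unscaled in uncrowded lists. Outside $\mathcal E_j$, the law $P_j'$ agrees with instance $j$. By the chain rule,
$$\mathrm{KL}(P_0\|P_j')\le p\delta^2\,\mathbb E_0T_j/2.$$

Averaged over $j$, we have the following bounds.

- $P_0(\mathcal E_j)$ is at most $dpT/N\le1/16$.
- $P_0(T_j>n/2)$ is at most $1/N\le1/32$.
- The total variation distance between $P_0$ and $P_j'$ is at most $\sqrt{p\delta^2n/(4N)}\le1/\sqrt{32}$.

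So in some instance $j$, we have $T_j\le n/2$ with probability at least $1/2$. On this event the gaps sum to $\Omega(\min\{T,\lambda^2n\})=\Omega(B)$.

For the last statement, combine (a), (b) and Theorem 1, and note that $B=O(\sqrt n)$ when $L<d+31$. □

One might hope to use only the fact that every favorite item lies in $J_*$. The next result rules this out.

**Theorem 3.** *Let $\mu\equiv1$ and $2\le N=\lfloor L/d\rfloor^d\le n$. If the non-hott rows of $V$ may change with $t$, every algorithm has regret $\Omega(\sqrt{Nn})$ on some instance.*

*Proof.* Every $x_t\in\{0,1\}^L$ that attains its maximum on $J_*$ is now possible. Form $d$ groups of $\lfloor L/d\rfloor$ items, and let $J_*$ contain one item from each group.

With probability $(1-\epsilon)/2$, let $x_t=0$. With the same probability, draw uniform bits and set one random group to ones. With probability $\epsilon$, draw uniform bits conditioned on odd parity on $J_*$. Let $P_0$ be the law without the parity condition.

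A set of $d$ items other than $J_*$ sees the same distribution as under $P_0$, and it has gap at least $\epsilon2^{-d}$. Every pattern on $J_*$ has probability $\Omega(1)$, so one play of $J_*$ contributes divergence $O(\epsilon^2)$. Under $P_0$, one of the $N$ choices of $J_*$ is played at most $n/N$ times in expectation. Take $\epsilon=c\sqrt{N/n}$ and apply Pinsker's inequality. □

## 7 Related Work

**Hott-topics bandits.** The model is due to [Anonymous]. The idea of identifying hott items through determinants is due to Kveton *et al.* [2017]. Baby and Pal [2024] use it to recommend lists of $d$ items to many users. Both works treat a fixed matrix with stochastic noise, and their bounds depend inversely on gaps and determinants. We allow the preferences to change and have no such dependence, but we observe the realized ratings exactly.

**Ranked bandits.** Radlinski *et al.* [2008] and Streeter and Golovin [2009] handle more general rewards and compete with a $1-1/e$ fraction of the optimum. Azizi *et al.* [2022] use this approach to learn a small set of optimal arms. Theorem 1 competes with the full optimum, and Theorem 3 shows the price of doing so without a fixed item factor.

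**Low-rank online learning.** With one item per round and stochastic rewards, Lee *et al.* [2023] and Lu and Zhang [2026] obtain regret $\tilde O(\sqrt{(K+L)n})$ for a fixed number of user types. Jedra *et al.* [2024] obtain $\tilde O((K+L)^{3/4}\sqrt n)$ for incoherent, well-conditioned matrices. Hazan *et al.* [2016] obtain regret independent of the number of experts for adversarial low-rank losses, but with full information. Theorem 1 obtains a leading term of this kind, up to logarithms, from $d$ ratings per round.

**Techniques.** Testing items against the current span follows adaptive matrix completion [Krishnamurthy and Singh, 2013]. Recovering hott items as approximate vertices follows Arora *et al.* [2012]. The thinning step in Lemma 4 uses the sampling idea of Clarkson [1995].

## 8 Conclusions

For every fixed rank $d\ge2$ and positive position weights that are not all equal, the latent ranked bandit has minimax regret $\tilde\Theta(\sqrt{Kn}+L^{2/3}n^{1/3})$. Neither a gap nor a $\sqrt{Ln}$ term is needed. On the other hand, personalization costs $\sqrt{Kn}$ in the worst case, rather than $K\log n$.

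Some questions remain. For equal weights our bounds match when $L\ge n^{1/4}$, and we have not determined whether the $\sqrt n$ term is needed for smaller $L$. Our analysis uses exact ratings and an oblivious adversary. It also treats $d$ as a constant, and we do not know whether the same rate is attainable with polynomial dependence on $d$.

## References

Anonymous. Non-stochastic low rank bandit. Manuscript.

S. Arora, R. Ge, R. Kannan, and A. Moitra. Computing a nonnegative matrix factorization – provably. In *STOC*, 2012.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

M. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, and M. Ghavamzadeh. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001, 2022.

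D. Baby and S. Pal. Online matrix completion: A collaborative approach with hott items. arXiv:2408.05843, 2024.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.

E. Hazan, T. Koren, R. Livni, and Y. Mansour. Online learning with low rank experts. In *COLT*, 2016.

Y. Jedra, W. Réveillard, S. Stojanovic, and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. In *ICML*, 2024.

A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. In *NeurIPS*, 2013.

B. Kveton, C. Szepesvári, A. Rao, Z. Wen, Y. Abbasi-Yadkori, and S. Muthukrishnan. Stochastic low-rank bandits. arXiv:1712.04644, 2017.

C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári. Context-lumpable stochastic bandits. In *NeurIPS*, 2023.

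C. Lu and Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.

F. Radlinski, R. Kleinberg, and T. Joachims. Learning diverse rankings with multi-armed bandits. In *ICML*, 2008.

M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *Advances in Neural Information Processing Systems*, 2009.
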